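\documentclass[12pt]{article}
\usepackage{amsmath}
\begin{document}
\title{The Mean Cost of the Min-max Algorithm\\ by Inclusion and Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Cis{\l}o expressed as an alternating sum the mean number of entries read by the min-max
algorithm on an $n\times k$ matrix with independent uniform, or randomly permuted distinct,
entries. We obtain this sum term by term from one use of inclusion and exclusion, with no
recursion, integral or binomial identity. The same calculation gives its product form.
\end{abstract}

\section{The algorithm}
Let $A$ be a matrix with $n\ge1$ rows and $k\ge1$ columns. To compute $\min_i\max_j A_{ij}$,
one can scan the rows in order, keep the smallest row maximum found so far as a bound, and
leave a row as soon as one of its entries exceeds this bound. In the matrix
$$
\begin{matrix}
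6 & 10 & 1\\
3 & 11 & (8)\\
7 & 2 & 5\\
9 & (4) & (12)
\end{matrix}
$$
the bounds after the successive rows are $10,10,7,7$, and the entries in parentheses are never
read. In full, the procedure is
\begin{verbatim}
bound = +infinity
FOR i = 1 TO n
    top = -infinity
    FOR j = 1 TO k
        top = max(top, A[i][j])       (one reading)
        IF top > bound THEN BREAK
    bound = min(bound, top)
\end{verbatim}

The main result of Cis{\l}o \cite{C} is formula (\ref{main}) below for the mean number of
readings. He treats the initial bound as a continuous variable and sets up an integral recursion
in $n$, which he differentiates, iterates, expands and integrates again. A quoted identity
then turns (\ref{main}) into the product form (\ref{prod}).

The procedure is alpha-beta pruning at depth two, and the idea of adding up the probabilities
that single entries are read belongs to the early analyses of that method \cite{FGG,KM}. These
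probabilities can be written as beta integrals. The simplest earlier treatment known to us is
that of Knuth and Moore \cite{KM}. They obtain the products in (\ref{prod}) by repeatedly
deleting the row that holds the extreme entry, using at each step that the remaining entries
are still in random order. To reach (\ref{main}) from there, one must also expand the products
in partial fractions and sum binomial coefficients.

We go to (\ref{main}) directly. Each of its fractions is the probability that a maximum lies
in a given set of places, and each binomial coefficient counts sets of rows. The identity
quoted in \cite{C} and the product form then follow from the special case of rows of length
one. The simplification concerns (\ref{main}) and the two formulas taken together; for
(\ref{prod}) alone, the argument of Knuth and Moore is no longer than ours.

The tools are classical. Inclusion and exclusion is applied to random orders in a similar
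way in \cite{BCR,S}. Identity (\ref{id}) is a form of \cite[(5.41)]{GKP} and has probabilistic
proofs \cite{P,N,S}, of which Spivey's urn argument \cite{S} is the closest to ours. The
passage from integer to real values is the polynomial argument of \cite[Section 5.1]{GKP}.
No result of these works is assumed below.

\section{The random model}
Two models are solved in \cite{C}. In one the entries are independent and uniform on $[0,1]$,
and in the other they form a uniformly random permutation of $1,\dots,nk$. In both, the
entries are \emph{in random order}: they are almost surely distinct, and all their relative
orders are equally likely. This is our only assumption, and $M_{nk}$ denotes the mean number
of readings under it.

Any fixed set of entries is then also in random order. In particular, each of its members is
equally likely to be the largest.

\section{Cutoffs}
Write $R_h$ for the maximum of row $h$. Processing this row replaces the bound $b$ by
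$\min(b,R_h)$. Indeed, if a break occurs, then $R_h>b$ and the bound is unchanged; otherwise
the variable \texttt{top} ends at $R_h$. So row $i$ is scanned with the bound
$\min_{h<i}R_h$, which is $+\infty$ for $i=1$.

All $n$ entries of the first column are read. For $1\le l\le k-1$, the entry $A_{i,l+1}$ is
read exactly when none of the $l$ entries to its left exceeds the bound. Putting
$Z=\max(A_{i1},\dots,A_{il})$, we have
\begin{equation}\label{read}
A_{i,l+1}\text{ is read}\iff\text{none of the events } R_h<Z\ \ (h<i)\text{ occurs}.
\end{equation}

\section{Inclusion and exclusion}
The right side of (\ref{read}) concerns disjoint groups of numbers, taken together in random
order: $i-1$ groups of size $k$ with maxima $R_1,\dots,R_{i-1}$, and one group of size $l$
with maximum $Z$. We find its probability for arbitrary positive integers $k$ and $l$.

Let $S\subseteq\{1,\dots,i-1\}$ have $j\ge0$ elements. The group of $Z$ and the groups indexed
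by $S$ contain $l+jk$ numbers. We have $R_h<Z$ for all $h\in S$ exactly when the largest of
these numbers lies in the group of $Z$, and this has probability $l/(l+jk)$. By inclusion and
exclusion, the probability that none of the events $R_h<Z$ occurs is $P_i(l/k)$, where
\begin{equation}\label{ie}
P_i(x)=\sum_{S\subseteq\{1,\dots,i-1\}}(-1)^{|S|}\frac{x}{x+|S|}.
\end{equation}
Now sum over $i$. A pair $(S,i)$ with $|S|=j$ is the same thing as a set of $j+1$ of the $n$
rows, with $i$ its last member. Hence
\begin{equation}\label{col}
\sum_{i=1}^nP_i(x)=n+\sum_{j=1}^{n-1}(-1)^j\binom{n}{j+1}\frac{x}{x+j}.
\end{equation}

\section{Results}
By (\ref{read}), the value of (\ref{col}) at $x=l/k$ is the mean number of readings in column
$l+1$, for $1\le l\le k-1$. Adding the columns proves the main theorem: \emph{for all
$n,k\ge1$ and entries in random order,}
\begin{equation}\label{main}
M_{nk}=nk+\sum_{l=1}^{k-1}\sum_{j=1}^{n-1}(-1)^j\binom{n}{j+1}\frac{l}{l+jk}.
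\end{equation}

For the product form, apply (\ref{ie}) to $i-1$ groups of size one and a group of any size
$m\ge1$. The event now says that $m$ given numbers are the $m$ smallest among $m+i-1$, so
$P_i(m)=1/\binom{m+i-1}{i-1}$. Thus
\begin{equation}\label{id}
P_i(x)=\prod_{r=1}^{i-1}\frac{r}{r+x}
\end{equation}
for every positive integer $x$. Two rational functions that agree at infinitely many points
coincide, so (\ref{id}) holds for all $x>0$. Substituting it in
$M_{nk}=n+\sum_{l=1}^{k-1}\sum_{i=1}^nP_i(l/k)$ gives
\begin{equation}\label{prod}
M_{nk}=n+k-1+\sum_{l=1}^{k-1}\sum_{j=1}^{n-1}\prod_{r=1}^{j}\frac{rk}{rk+l}.
\end{equation}
This completes the proof of both forms. For example, they give
$$
M_{32}=6-3\cdot\frac13+\frac15=4+\frac23+\frac23\cdot\frac45=\frac{26}{5}.
$$

The same argument covers the more general formula of \cite{C}, in which the entries are
independent and uniform on $[0,1]$ and the bound starts at some $a\in[0,1]$. Condition
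(\ref{read}) then gains the requirement $Z\le a$, and we use inclusion and exclusion within
this event. The term belonging to $S$ asks that all $l+jk$ numbers be at most $a$ and that the
largest lie in the group of $Z$. By symmetry its probability is $a^{l+jk}\,l/(l+jk)$, so the
mean number of readings is
\begin{equation}
M_{nk}(a)=n+\sum_{l=1}^{k-1}\sum_{j=0}^{n-1}(-1)^j\binom{n}{j+1}\frac{l}{l+jk}\,a^{l+jk}.
\end{equation}
This is the polynomial in \cite[(5)]{C}, once the misprint $a^k$ in the first sum there is
corrected to $a^l$.

\end{document}
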